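# Minimax Rates for Asynchronous Federated Nonsmooth Optimization Under Random Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-driven federated learning, the server cannot choose which client reports next. For convex, Lipschitz losses, Iakovidou and Kim proved that their method AREA has error $\mathcal O(\sqrt{\bar q/K})$ after $K$ iterations, where $\bar q$ is the arithmetic mean of the inverse participation probabilities of the $n$ clients. We ask which average the problem itself imposes. With exact subgradients, the answer in their model is the power mean of order $2/3$, divided by $\sqrt n$. We determine the minimax error up to universal constants for every participation profile, noise level and horizon. It includes a regime in which the error grows like the square root of the noise level. The rate is attained by Leased Exact Averaging (LEA), which needs fewer messages than the guarantee for AREA by a factor of order at least $\sqrt n$. For long horizons, we extend the result to local steps and to all latency distributions with finite mean, where the rate is given by the Lorenz curves of the latencies. This extension is tight up to constants for exponential latencies, for one local step, and for moderate noise. In the remaining cases it is tight up to $\sqrt{\log n}$. The lower bounds hold for all randomized algorithms.

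## 1 Introduction

Federated learning (FL) fits one model to data that stays with $n$ clients. We consider the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only client $i$ can query $f_i$. Communication is driven by the clients. Each one works for a random time, returns its result, and collects a new task.

Iakovidou and Kim [7] study the case in which each iteration is a message from client $i$ with probability $p_i$. Suppose the losses are convex and $B$-Lipschitz, the noise variance is $\sigma^2$, the initial distance to a solution is $R$, and clients take $M$ local steps. Their method AREA then has an error bound of order

$$R\sqrt{\frac{\bar q\,(B^2+\sigma^2/M)}{K}},\qquad \bar q=\frac1n\sum_{i=1}^n q_i,\quad q_i=\frac1{p_i},\tag{2}$$

provided the server aggregates often enough. They emphasize that (2) depends on an average over the clients and not on the slowest one. This raises a question: *is the arithmetic mean the right average?*

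A rough calculation suggests that it is not. Suppose the server uses only the fastest fraction $u_i$ of the jobs of client $i$. With exponential latencies, these jobs cover a fraction of about $u_i^2$ of the time axis. If $\sum_i u_i^2\le1$, they overlap so little that each can build on the previous ones. Subsampling costs a variance proportional to $\sum_i q_i/u_i$, and the minimum of this sum under the constraint is $(\sum_iq_i^{2/3})^{3/2}$. We prove that this trade-off, corrected for noise, gives the minimax rate.

**Contributions.**

- For exponential latencies and $M=1$, we find the minimax error for all values of the parameters, with no logarithmic gap (Theorem 6). The formula also says which stragglers to ignore.
- For latencies with finite mean and long horizons, we express the rate through their Lorenz curves (Theorem 7). The optimal average has order $2/3$ for exponential latencies and $1/2$ for constant ones. With exact subgradients, $M$ local steps divide the error by $\sqrt M$, whereas (2) does not improve with $M$.
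- We propose LEA, which attains these rates without sampling or interrupting clients. The matching lower bound uses a family of Nemirovski functions with a different resolution for each client.

**Table 1.** Bounds on $K\cdot(\text{error})^2/R^2$ for heterogeneous convex Lipschitz losses, $M=1$ and large $K$, up to constants.

| Reference | Latencies | Bound |
|---|---|---|
| Asynchronous minibatching [18, 19] | constant | $B^2\max_iq_i+\sigma^2\bar q/n$ |
| LEA, Theorem 7 (optimal) | constant | $B^2\bar q_{1/2}+\sigma^2\bar q/n$ |
| AREA [7] | exponential | $(B^2+\sigma^2)\,\bar q$ |
| LEA, Theorem 6 (optimal) | exponential | $B(B+\sigma)\,\bar q_{2/3}/\sqrt n+\sigma^2\bar q/n$ |

**Notation:** We write $[n]=\{1,\dots,n\}$, $(t)_+=\max\{t,0\}$ and $\bar q_r=(\frac1n\sum_iq_i^r)^{1/r}$. Throughout,

$$G^2=B^2+\sigma^2,\qquad \pi=B^2/G^2,\qquad \nu=M\pi,\qquad \beta=\min\{1,\nu\}.$$

## 2 Related Work

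**Asynchronous FL.** AREA [7] is the closest method to ours. Like DAve-RPG [13] and FedAsync [22], it averages stale models, and our potential function is a variant of its Lyapunov function. We also borrow conserved weights from push-sum [9]. Asynchronous SGD with server-side sampling is analyzed for heterogeneous Lipschitz losses in [4].

Glasgow and Wootters [6] use the same arrival model for smooth, strongly convex finite sums. They obtain a square-root dependence on the number of machines and explain it by occasional very short delays. That observation is due to them. Their rate depends on $\min_ip_i$.

Our treatment of local steps uses linear corrections as in SCAFFOLD [8], updated by online gradient ascent [23]. Primal-dual methods that exploit local nonsmooth computation are known in the synchronous setting [10].

**Asynchronous SGD.** For identical losses, guarantees under arbitrary delays appear in [12], and guarantees in terms of delay quantiles in [2]. MindFlayer SGD [11] sets deadlines from known latency distributions, for identical losses and workers that can be restarted.

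For heterogeneous losses, Tyurin and Richtárik [18, 19] and Tyurin [16, 17] establish optimal time complexities, including the statistical term $\sigma^2\bar q/n$. Their optimization term involves the slowest client, under regularity assumptions on $f$ alone. We follow [7] in assuming that each $f_i$ is Lipschitz.

The mean $\bar q_{1/2}$ appears in sequential sampling with unequal query costs [14]. The lower bound there needs $n\gtrsim\varepsilon^{-2}$ and a uniformity condition on the costs. Ours holds for every $n$ and allows parallel queries.

**Lower bounds.** We build on randomly rotated Nemirovski functions [15, 21, 3] and on oracles that reveal a subgradient only with small probability [1, 20]. The new ingredient is to give the clients averages of the same hidden vectors over blocks of different lengths.

## 3 LEA: An Asynchronous Method with Leased Weights

**Assumption 1.** An oracle call of client $i$ at $x$ returns $g_i(x)$, with mean $d_i(x)\in\partial f_i(x)$ and $\mathbb E\|g_i(x)-d_i(x)\|^2\le\sigma^2$. Each call uses fresh randomness, independent of the latencies.

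**Assumption 2.** Client $i$ contacts the server at time $0$ and then after IID latencies distributed as $\tau_i>0$, with $q_i=\mathbb E\tau_i<\infty$. Different clients are independent. The period between two consecutive contacts is a *job*, and it allows at most $M$ oracle calls.

We denote the time horizon by $K$. The server holds a model $x$ with a weight $a$, together with some *parcels* $(c,z)$, each consisting of a weight and a point. It uses three operations.

- *Lend:* create the parcel $(c,x)$ and set $a\leftarrow a-c$.
- *Pool:* replace several parcels by one with their total weight and weighted mean.
- *Merge:* take back a parcel $(c,z)$ together with a vector $h$, by setting

$$x\leftarrow\frac{ax+cz-h}{a+c},\qquad a\leftarrow a+c.\tag{3}$$

A parcel is leased to a client until a deadline, when it is always merged. The vector $h$ is a reweighted subgradient if the client has answered in time, and zero otherwise.

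The first version of LEA is for exponential latencies and $M=1$.

> **Algorithm 1.** LEA with fixed windows (input $S\subseteq[n]$)
>
> 1. Let $Z=\sum_{i\in S}q_i^{2/3}$, $\ell_i^*=\min\{q_i,\ Gq_i^{4/3}/(B\sqrt Z)\}$ and $S_0=\{i\in S:\ell_i^*\le K/2\}$. If $S_0$ is empty, return $0$.
> 2. For $i\in S_0$, let $\ell_i$ be the largest number $2^{-j}K\le\ell_i^*$ with integer $j$. Set
> $$c_i=\frac{\sqrt{\ell_i}}{\sum_{j\in S_0}\sqrt{\ell_j}},\qquad r_i=\Pr(\mathrm{Poisson}(\ell_i/q_i)\ge2),$$
> $$\Sigma=\sum_{i\in S_0}\ell_i\Big(\frac{B^2}{c_i}+\frac{G^2}{r_i}\Big),\qquad \eta=R\sqrt{\frac6{K\Sigma}}.$$
> 3. Start from $(a,x)=(3,0)$. During $[0,K/2)$, lend weight to each $i\in S_0$ at the constant rate $c_i/\ell_i$.
> 4. At each time $k\ell_i\le K/2$ with $k\ge1$, pool the weight lent to $i$ since time $(k-1)\ell_i$ into a parcel $(c_i,z_{i,k})$.
> 5. At the first contact of $i$ in $[k\ell_i,(k+1)\ell_i)$, request $g_i(z_{i,k})$. At time $(k+1)\ell_i$, merge the parcel with $h=\eta\ell_ig_i(z_{i,k})/r_i$ if the answer has arrived, and with $h=0$ otherwise.
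> 6. After the merges due at one instant, project $x$ onto $\{\|x\|\le R\}$.
> 7. Return the time average $\hat x$ of $x$ over $[0,K/2)$.

**Remark 3.** Clients with the same $\ell_i$ share their query points, and only a weighted sum of their answers is needed. The server therefore stores $\mathcal O(1+\log(\max_iq_i/\min_iq_i))$ vectors.

For general latencies, let $Q_i(u)=\inf\{t:\Pr(\tau_i\le t)\ge u\}$. The *Lorenz curve* of client $i$ is

$$L_i(u)=\frac1{q_i}\int_0^uQ_i(v)\,dv.$$

It is the share of time the client spends on the fastest fraction $u$ of its jobs. Define

$$\Psi=\min\Big\{\sum_{i=1}^n\frac{q_i}{u_i}\ :\ u\in(0,1]^n,\ \ \beta\sum_{i=1}^nL_i(u_i)\le1\Big\}.\tag{4}$$

Let $u$ attain this minimum. Let $H$ be a large constant, independent of $K$, which is fixed in Appendix C. The second version of LEA uses the parameters

$$\ell_i=Q_i(u_i/2),\qquad r_i=\Pr(\tau_i\le\ell_i),\qquad c_i=\frac{\beta u_i}2,\qquad N_i=\Big\lceil\frac H{7q_i}\Big\rceil,$$

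$$J=\Big\lfloor\frac K{3H}\Big\rfloor,\qquad \eta=\frac R{5G}\sqrt{\frac{MH}{\Psi J}},\qquad \omega_i=\frac\eta{N_i},\qquad \alpha_i=\begin{cases}0,&\nu\le1,\\ 2\omega_i/(c_iM),&\nu>1.\end{cases}$$

It keeps corrections $\mu=(\mu_1,\dots,\mu_n)$ in the set $\mathcal M=\{\mu:\sum_i\mu_i=0,\ \max_i\|\mu_i\|\le2B\}$. A contact of $i$ at time $t$ is *eligible* if $i$ had no contact in $(t-\ell_i,t)$.

> **Algorithm 2.** LEA with epochs (server)
>
> Start from $(a,x)=(10,0)$ and $\mu=0$. For epochs $e=1,\dots,J$:
>
> 1. At an eligible contact of $i$, open a lease if $a\ge2$ and $i$ has had fewer than $N_i$ leases in this epoch. To do so, lend $(c_i,z)$ with $z=x$ and send $(z,\mu_i)$.
> 2. Exactly $\ell_i$ time units later, merge this parcel with $h=\omega_i\bar g/r_i$ if the reply $(\bar g,\tilde z)$ has arrived, and with $h=0$ otherwise.
> 3. End the epoch when all $N_i$ leases of every client have been merged and answered, possibly late.
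> 4. Let $z_i^e$ be the mean of the $N_i$ points $\tilde z$ of client $i$. Set $\bar z^e=\frac1n\sum_iz_i^e$, $\Delta_i^e=\bar z^e-z_i^e$ and $\mu\leftarrow\Pi_{\mathcal M}(\mu+\frac BR\Delta^e)$.
>
> Return $\hat x=\frac1J\sum_e\bar z^e$ if all epochs end by time $K$, and $\hat x=0$ otherwise.

> **Algorithm 3.** LEA with epochs (client $i$)
>
> On receiving $(z,\mu_i)$, set $y_0=z$. For $m=0,\dots,M-1$, compute $\hat g_m=g_i(y_m)-\mu_i$ and $y_{m+1}=y_m-\alpha_i\hat g_m$. Reply with $\bar g=\frac1M\sum_{m<M}\hat g_m$ and $\tilde z=\frac1M\sum_{m<M}y_m$.

At a single instant, the server receives replies, merges, ends the epoch if possible, and then opens leases. Ties are broken by client index.

## 4 Theoretical Results

**Assumption 4.** Each $f_i$ is convex and $B$-Lipschitz, with $B>0$. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$, where $R>0$.

An *instance* consists of a dimension, losses and oracles satisfying Assumptions 1 and 4. We write $f^\star=f(x^\star)$.

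An *algorithm* is any randomized rule with the following information pattern. A query may depend on earlier answers in the same job, and on all answers from jobs that ended by the start of that job. The output $\hat x$ may depend on all answers from jobs that ended by time $K$. The algorithm knows $B,\sigma,R,K$ and the latency distributions. This class contains AREA.

Our lower bounds remain true if the algorithm is told all contact times in advance and the $f_i$ have a common minimizer.

**Example 5.** The model of [7] draws an IID sequence of events, in which client $i$ has probability $p_i$. Separating the events by independent $\mathrm{Exp}(1)$ times gives Assumption 2 with exponential latencies and $q_i=1/p_i$. Then $K$ is the expected number of iterations. Fixing the number of iterations exactly changes only the constants (Appendix D).

### 4.1 Results for exponential latencies

For $S\subseteq[n]$, define

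$$\Gamma(S)=G^2\sum_{i\in S}q_i+BG\Big(\sum_{i\in S}q_i^{2/3}\Big)^{3/2},\qquad \Phi_K=\frac Rn\min_{S\subseteq[n]}\Big\{B(n-|S|)+\sqrt{\Gamma(S)/K}\Big\}.$$

The following theorem is proved in Appendix B.

**Theorem 6.** *Let the latencies be exponential, $M=1$ and $K>0$.*

1. *On every instance, Algorithm 1 with a minimizing set $S$ satisfies $\mathbb E[f(\hat x)-f^\star]\le11\,\Phi_K$.*
2. *For every algorithm there is an instance on which $f(\hat x)-f^\star\ge\Phi_K/78$ with probability at least $3/4$.*

**Dependency on the latencies.** For large $K$ the minimizing set is $[n]$, and

$$\Phi_K^2=\frac{R^2}K\Big(G^2\,\frac{\bar q}n+BG\,\frac{\bar q_{2/3}}{\sqrt n}\Big).$$

For shorter horizons it can be optimal to ignore the slowest clients, at a cost of order $BR/n$ each.

**Three noise regimes.** If all $q_i$ equal $n$, then $\Phi_K=\min\{BR,\ R\sqrt{(G^2+BG\sqrt n)/K}\}$. Below the trivial level $BR$, the quantity $\Phi_K\sqrt K/R$ has order

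$$Bn^{1/4}\ \ \text{for }\sigma\le B,\qquad \sqrt{B\sigma}\,n^{1/4}\ \ \text{for }B\le\sigma\le B\sqrt n,\qquad \sigma\ \ \text{for }\sigma\ge B\sqrt n.$$

The minimax error is thus not the sum of the noiseless error and the statistical error. At $\sigma=Bn^{1/4}$ it exceeds that sum by a factor of order $n^{1/8}$.

**Comparison with existing methods.** Since $\bar q_{2/3}\le\bar q$, the value $\Phi_K^2$ is smaller than the square of (2) by a factor of at least $\sqrt n/2$. The factor has order $n$ when one straggler dominates both sums in $\Gamma$. This compares with the published guarantee for AREA. We do not determine the true worst-case behavior of AREA itself.

### 4.2 Results for general latencies and local steps

With $\Psi$ from (4), define

$$\varepsilon_K=\frac{GR}n\sqrt{\frac\Psi{MK}},\qquad \chi=\min\Big\{M,\ \frac{G^2}{B^2},\ 3+\ln(4n)\Big\}.$$

The next two statements are proved in Appendix C.

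**Theorem 7.** *Under Assumption 2 there is a $K_0$, depending only on $M,B,\sigma$ and the latency distributions, such that the following hold for $K\ge K_0$.*

1. *On every instance, Algorithm 2 satisfies $f(\hat x)-f^\star\le720\,\varepsilon_K$ with probability at least $3/4$.*
2. *For every algorithm there is an instance on which $f(\hat x)-f^\star\ge\varepsilon_K/(32\sqrt\chi)$ with probability at least $3/4$.*
3. *For exponential latencies, Algorithm 2 also satisfies $\mathbb E[f(\hat x)-f^\star]\le90\,\varepsilon_K$, and statement 2 holds with $\chi$ replaced by $2$.*

**Proposition 8.** *Suppose that $C_1u^s\le L_i(u)\le C_2u^s$ for all $i$ and all $u\in[0,1]$. Then*

$$\max\big\{\bar q,\ (C_1\beta n)^{1/s}\bar q_{s/(s+1)}\big\}\ \le\ \frac\Psi n\ \le\ \bar q+(C_2\beta n)^{1/s}\bar q_{s/(s+1)}.$$

**The optimal average.** Constant latencies have $L_i(u)=u$, which gives the mean of order $1/2$. Exponential latencies have

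$$L_i(u)=\sum_{k\ge2}\frac{u^k}{k(k-1)}\in[u^2/2,\ u^2],$$

which gives order $2/3$. Gamma latencies with a common shape $a$ have $s=1+1/a$, with constants depending on $a$, and give order $(a+1)/(2a+1)$.

**Local steps.** For exponential latencies, any $M$ and $\sigma$, and large $K$, the minimax expected error is

$$\Theta\Bigg(R\sqrt{\frac{B^2+\sigma^2}{MK}\Big(\frac{\bar q}n+\sqrt{\frac\beta n}\ \bar q_{2/3}\Big)}\Bigg),$$

with universal constants. This settles the dependence on every parameter in (2). For $\sigma=0$, the number of messages needed improves on (2) by a factor of order at least $M\sqrt n$.

## 5 Conclusion

For nonsmooth convex FL, the arithmetic mean of the latencies governs the statistical term. The cost of staleness is governed by their Lorenz curves, and in the model of [7] by the power mean of order $2/3$.

The results have three limitations. LEA needs the latency distributions, whereas AREA needs them only to tune its step size. The lower bounds concern dimension-free guarantees. Finally, Theorem 7 gives no explicit $K_0$, and it leaves a factor of order $\sqrt{\log n}$ for non-exponential latencies when both $M$ and $\sigma/B$ are large.

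## A Preliminaries

### A.1 The potential

Both upper bounds use the potential

$$V=a\|x-x^\star\|^2+\sum_{\text{parcels }(c,z)}c\,\|z-x^\star\|^2.$$

**Lemma 9.** *Lending, pooling and projecting $x$ onto $\{\|x\|\le R\}$ do not increase $V$. Consider a merge with $a\ge1$. Let $a,x,c,z$ be measurable with respect to $\mathcal F$, and let $\bar h=\mathbb E[h\mid\mathcal F]$. Then the change $V^+-V$ satisfies*

$$\mathbb E[V^+-V\mid\mathcal F]\le-2\langle\bar h,z-x^\star\rangle+\frac{\|\bar h\|^2}c+\mathbb E[\|h\|^2\mid\mathcal F].$$

*Proof.* Lending preserves $V$. The claims on pooling and projecting follow from convexity and nonexpansiveness.

Let $x^+$ be the model after (3). The bias-variance decomposition gives

$$(a+c)\,\mathbb E[\|x^+-x^\star\|^2\mid\mathcal F]=(a+c)\Big\|\frac{ax+c(z-\bar h/c)}{a+c}-x^\star\Big\|^2+\frac{\mathbb E[\|h-\bar h\|^2\mid\mathcal F]}{a+c}.$$

By convexity, the first term is at most $a\|x-x^\star\|^2+c\|z-\bar h/c-x^\star\|^2$. Expanding the last square and using $a+c\ge1$ completes the proof. ∎

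### A.2 The hard instance

Let $U_i(K)<\infty$ be the expected number of contacts of client $i$ in $(0,K]$. Let $Y\sim\mathrm{Bin}(M,\pi)$ be independent of the latencies. We call $w\in(0,1/M]^n$ *admissible* if

$$\sum_{i=1}^nU_i(K)\,\mathbb E\big(w_iY-\tau_i/K\big)_+\le2.\tag{5}$$

**Lemma 10.** *If $w$ is admissible, then for every algorithm there is an instance on which*

$$\Pr\Big(f(\hat x)-f^\star\ge\frac{BR}{32n}\sum_{i=1}^n\sqrt{w_i}\Big)\ge\frac34.$$

*For exponential latencies, a vector $w\in(0,1/M]^n$ is admissible if either*

$$\text{(a)}\quad\nu K\sum_i\frac{w_i}{q_i}\le1\qquad\text{or}\qquad\text{(b)}\quad\frac{\nu^2K^2}\beta\sum_i\frac{w_i^2}{q_i^2}\le1.$$

*Proof.* We start with the second claim. For exponential latencies, $U_i(K)=K/q_i$ and the density of $\tau_i$ is at most $1/q_i$. Hence

$$\mathbb E(w_iY-\tau_i/K)_+\le\min\Big\{\nu w_i,\ \frac{Kw_i^2\,\mathbb EY^2}{2q_i}\Big\}.$$

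Since $\mathbb EY^2\le\nu+\nu^2\le2\nu^2/\beta$, each of (a) and (b) implies (5).

**Step 1: construction.** Let $b_i$ be the power of two in $(w_i/256,\,w_i/128]$. Set

$$D=\frac1{\min_ib_i},\qquad\delta=\frac{R\min_i\sqrt{b_i}}{2(D+1)},\qquad\epsilon=\frac\delta{9R}.$$

Draw a uniformly random orthonormal system $v_1,\dots,v_D$ in $\mathbb R^d$. For $1\le k\le1/b_i$, define the unit vector

$$e_{i,k}=\frac1{\sqrt{b_iD}}\sum_{(k-1)b_iD<j\le kb_iD}v_j.$$

The loss of client $i$ is

$$f_i(x)=B\max\Big\{-R\sqrt{b_i},\ \ \|x\|-2R,\ \ \max_{1\le k\le1/b_i}\big(\langle e_{i,k},x\rangle-k\delta\big)\Big\}.\tag{6}$$

It is convex and $B$-Lipschitz. The point $x^\star=-RD^{-1/2}\sum_jv_j$ has norm $R$ and satisfies $\langle e_{i,k},x^\star\rangle=-R\sqrt{b_i}$. It therefore minimizes every $f_i$, with value $-BR\sqrt{b_i}$.

Let $d_i(x)$ be $B$ times the gradient of the first maximal term in (6). This is well defined, because the norm term is not maximal at $x=0$. The oracle returns $\zeta\,d_i(x)/\pi$, with a fresh coin $\zeta\sim\mathrm{Bernoulli}(\pi)$. It is unbiased, and its variance is at most $(1/\pi-1)B^2=\sigma^2$.

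**Step 2: chains of jobs.** We may assume that every job makes exactly $M$ calls. Give a job of client $i$ the weight $w_i$ times its number of coins equal to $1$. A *chain* is a set of non-overlapping jobs that end by time $K$. Let $\Lambda(w)$ be the largest total weight of a chain.

A chain contains at most one job that starts at time $0$, and that job has weight at most $1$. The weight $W$ of any other job, with latency $\tau$, is at most $\tau/K+(W-\tau/K)_+$. The latencies in a chain sum to at most $K$. It follows that

$$\Lambda(w)\le2+\sum_{\text{jobs starting in }(0,K]}(W-\tau/K)_+.$$

The latency and the coins of a job are independent of its starting time, so (5) gives $\mathbb E\Lambda(w)\le4$. Since $2b_i\le w_i/64$, Markov's inequality yields

$$\Pr\big(\Lambda(2b)>1/2\big)\le1/8.\tag{7}$$

**Step 3: a truncated run.** Condition on the contact times, the coins and the random seed of the algorithm, and suppose that $\Lambda(2b)\le1/2$. Consider only the calls in jobs that end by time $K$.

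A call *precedes* another if it comes earlier in the same job, or if its job ends by the start of the other's job. For a call $\gamma$ of client $i$, define recursively

$$\theta_\gamma=\max\{\theta^+_{\gamma'}:\gamma'\text{ precedes }\gamma\},\qquad\theta_\gamma^+=\theta_\gamma+2b_i\zeta_\gamma,$$

with $\max\emptyset=0$. These numbers do not depend on the $v_j$, and $\theta^+_\gamma\le\Lambda(2b)\le1/2$.

In the *truncated run*, a call with $\zeta_\gamma=0$ is answered by $0$. A call with $\zeta_\gamma=1$ is answered as if the inner maximum in (6) ranged only over

$$k\le k_\gamma:=\lceil\theta_\gamma/b_i\rceil+1.$$

Since $k_\gamma b_i\le\theta_\gamma^+$, these terms involve only the $v_j$ with $j\le D\theta_\gamma^+$. By induction along the precedence order, the query $x_\gamma$ depends only on the $v_j$ with $j\le D\theta_\gamma$. Likewise, $\hat x$ depends only on those with $j\le D/2$.

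For $k\ge k_\gamma$, the vector $e_{i,k}$ involves only the $v_j$ with $j>D\theta_\gamma$. Given the earlier vectors, it is uniform on a unit sphere in a subspace of dimension at least $d-D$. Chebyshev's inequality gives

$$\Pr\big(|\langle e_{i,k},x_\gamma\rangle|>\epsilon\|x_\gamma\|\big)\le\frac1{\epsilon^2(d-D)}.$$

The same bound holds for $\hat x$ and each last vector $e_{i,1/b_i}$, since $b_i\le1/2$. The expected number of pairs just considered is at most $DM\sum_iU_i(K)+n$, which does not depend on $d$.

Take $d$ large and use (7). With probability at least $3/4$, we then have $\Lambda(2b)\le1/2$, and all these pairs satisfy $|\langle e,x\rangle|\le\epsilon\|x\|$.

**Step 4: the true run.** Work on this event, and consider a call with $\zeta_\gamma=1$.

- If $\|x_\gamma\|\le4R$, every term with $k>k_\gamma$ is strictly smaller than the term $k_\gamma$, because $8\epsilon R<\delta$.
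- If $\|x_\gamma\|>4R$, every such term is at most $\epsilon\|x_\gamma\|<\|x_\gamma\|-2R$.

In both cases the truncation does not change the answer. By induction, the true run equals the truncated run.

If $\|\hat x\|>4R$, then $f_i(\hat x)\ge0$. Otherwise the last term of (6) gives

$$f_i(\hat x)\ge-B(4\epsilon R+D\delta)\ge-\tfrac12BR\sqrt{b_i}.$$

In either case,

$$f(\hat x)-f^\star\ge\frac{BR}{2n}\sum_i\sqrt{b_i}\ge\frac{BR}{32n}\sum_i\sqrt{w_i}.$$

The probability bound $3/4$ holds on average over $v_1,\dots,v_D$, so it holds for some fixed choice of them. ∎

## B Proof of Theorem 6

### B.1 Upper bound

Fix $S$. The definition of $\ell_i^*$ gives

$$B^2\Big(\sum_{i\in S}\sqrt{\ell_i^*}\Big)^2\le BGZ^{3/2}\le\Gamma(S),\qquad G^2\sum_{i\in S}\frac{q_i^2}{\ell_i^*}\le\Gamma(S).\tag{8}$$

**Clients in $S_0$.** For $0<t\le1$,

$$\Pr(\mathrm{Poisson}(t)\ge2)=t^2\int_0^1ve^{-tv}\,dv\ge(1-2/e)\,t^2\ge t^2/4.$$

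Since $\ell_i^*/2<\ell_i\le q_i$, we obtain $\ell_i/r_i\le8q_i^2/\ell_i^*$. Also $\sum_i\ell_i/c_i=(\sum_i\sqrt{\ell_i})^2$. By (8), $\Sigma\le9\Gamma(S)$.

Client $i$ holds weight at most $2c_i$ at any time, and $\sum_ic_i=1$. Thus $a\ge1$ throughout.

Consider the merge of $(c_i,z_{i,k})$. The answer arrives exactly when $i$ has at least two contacts in $[k\ell_i,(k+1)\ell_i)$, which has probability $r_i$. The server state before this merge is determined by the earlier merges. These involve other clients or earlier windows of client $i$. By the independence of Poisson increments, they are independent of the contacts of $i$ in the current window and of the fresh oracle randomness.

Conditionally on that state, $\bar h=\eta\ell_id_i(z_{i,k})$ and $\mathbb E\|h\|^2\le\eta^2\ell_i^2G^2/r_i$. Lemma 9 and the subgradient inequality give

$$\mathbb E[V^+-V]\le-2\eta\ell_i\,\mathbb E[f_i(z_{i,k})-f_i(x^\star)]+\eta^2\ell_i^2\Big(\frac{B^2}{c_i}+\frac{G^2}{r_i}\Big).$$

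Client $i$ has $K/(2\ell_i)$ such merges. The point $z_{i,k}$ is the time average of $x$ over $[(k-1)\ell_i,k\ell_i)$, so the mean of these points is $\hat x$ for every $i$. We sum over all merges, and use convexity, $V\ge0$ and the initial bound $V\le3R^2$:

$$\sum_{i\in S_0}\mathbb E[f_i(\hat x)-f_i(x^\star)]\le\frac{3R^2}{\eta K}+\frac{\eta\Sigma}2=R\sqrt{\frac{6\Sigma}K}\le R\sqrt{\frac{54\,\Gamma(S)}K}.$$

**The other clients.** Since $\|\hat x\|\le R$, each client outside $S_0$ contributes at most $2BR$. By (8),

$$B\,|S\setminus S_0|\le B\sum_{i\in S}\sqrt{2\ell_i^*/K}\le\sqrt{2\Gamma(S)/K}.$$

Adding the contributions gives

$$\mathbb E[f(\hat x)-f^\star]\le\frac Rn\Big(2B(n-|S|)+(\sqrt{54}+\sqrt8)\sqrt{\Gamma(S)/K}\Big).$$

Statement 1 follows because $\sqrt{54}+\sqrt8<11$. ∎

### B.2 Lower bound

Here $\nu=\beta=\pi$. If $w=(1,\dots,1)$ satisfies (a) or (b) of Lemma 10, the claim follows from $\Phi_K\le BR$.

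Otherwise, by continuity, there are $s_1,s_2>0$ such that

$$w_i=\min\{1,(q_i/s_1)^2\}\qquad\text{and}\qquad w_i'=\min\{1,(q_i/s_2)^{4/3}\}$$

satisfy (a) and (b), respectively, with equality. Let $W=\max\{\sum_i\sqrt{w_i},\ \sum_i\sqrt{w_i'}\}$.

We have $w_i/q_i\le\sqrt{w_i}/s_1$ and $(w_i'/q_i)^2\le\sqrt{w_i'}/s_2^2$. The two equalities therefore imply

$$s_1\le\pi KW,\qquad s_2\le K\sqrt{\pi W}.$$

Take $S=\{i:q_i\le\min\{s_1,s_2\}\}$. Every client outside $S$ has weight $1$ in the family with the smaller threshold, so $n-|S|\le W$. Moreover,

$$\sum_{i\in S}q_i\le s_1W\le\pi KW^2,\qquad\Big(\sum_{i\in S}q_i^{2/3}\Big)^{3/2}\le s_2W^{3/2}\le\sqrt\pi\,KW^2.$$

Hence $\Gamma(S)\le2B^2KW^2$ and $\Phi_K\le(1+\sqrt2)BRW/n$. Statement 2 follows from Lemma 10, because $32(1+\sqrt2)<78$. ∎

## C Proof of Theorem 7

### C.1 Proof of Proposition 8

Let $Z=\sum_iq_i^{s/(s+1)}$, so that $Z^{(s+1)/s}=n^{1+1/s}\bar q_{s/(s+1)}$.

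The choice $u_i=\min\{1,\ q_i^{1/(s+1)}(C_2\beta Z)^{-1/s}\}$ is feasible in (4). It satisfies $q_i/u_i\le q_i+q_i^{s/(s+1)}(C_2\beta Z)^{1/s}$. Summing over $i$ gives the upper bound.

Every feasible $u$ has $\sum_iq_i/u_i\ge\sum_iq_i$ and $\sum_iu_i^s\le1/(C_1\beta)$. The lower bound now follows from Hölder's inequality,

$$Z\le\Big(\sum_i\frac{q_i}{u_i}\Big)^{s/(s+1)}\Big(\sum_iu_i^s\Big)^{1/(s+1)}.\qquad∎$$

### C.2 Upper bound

We first analyze Algorithm 2 without the cutoff at time $K$. Since $Q_i$ is nondecreasing,

$$\frac{u_i\ell_i}2\le\int_{u_i/2}^{u_i}Q_i\le q_iL_i(u_i).$$

Together with the definition of a quantile and the constraint in (4), this gives

$$\ell_i>0,\qquad r_i\ge\frac{u_i}2\ge c_i,\qquad\Pr(\tau_i\ge\ell_i)\ge\frac12,\qquad\sum_i\frac{c_i\ell_i}{q_i}\le1.\tag{9}$$

Each client has at most one open lease. Also $a\ge1$ throughout, because leases open only when $a\ge2$ and $c_i\le1/2$.

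Let $\mu^e$ be the correction used in epoch $e$, and put $F_i^e=f_i-\langle\mu_i^e,\cdot\rangle$. This function is convex and $3B$-Lipschitz.

**Lemma 11.** *The merge of a lease of client $i$ in epoch $e$ satisfies*

$$\mathbb E[V^+-V]\le-2\omega_i\,\mathbb E[F_i^e(\tilde z)-F_i^e(x^\star)]+\frac{38\,\omega_i^2G^2}{Mu_i}.$$

*Proof.* While the lease is open, client $i$ cannot open another one and the epoch cannot end. The pair $(a,x)$ just before the merge is therefore determined by the earlier jobs of client $i$ and by the clocks and oracle randomness of the other clients. So are $z$, $\mu^e$ and the identity of the job that carries the lease.

We condition on these data. The latency and the oracle randomness of the leased job keep their distributions and remain independent. Dropping the indices, Lemma 9 gives

$$\mathbb E[V^+-V]\le-2\omega\langle\mathbb E\bar g,z-x^\star\rangle+\frac{\omega^2}c\|\mathbb E\bar g\|^2+\frac{\omega^2}r\mathbb E\|\bar g\|^2.\tag{10}$$

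*Case $\nu\le1$.* All calls are made at $\tilde z=z$, so $\mathbb E\bar g\in\partial F(z)$. We have $c=\nu u/2$ and $B^2=\nu G^2/M$. Hence

$$\frac{\|\mathbb E\bar g\|^2}c\le\frac{18G^2}{Mu},\qquad\frac{\mathbb E\|\bar g\|^2}r\le\frac2u\Big(9B^2+\frac{\sigma^2}M\Big)\le\frac{20G^2}{Mu}.$$

The claim follows from (10) and the subgradient inequality.

*Case $\nu>1$.* Since $\mathbb E\|\hat g_m\|^2\le9G^2$, each local step satisfies

$$\mathbb E\|y_{m+1}-x^\star\|^2\le\mathbb E\|y_m-x^\star\|^2-2\alpha\,\mathbb E[F(y_m)-F(x^\star)]+9\alpha^2G^2.$$

Sum over $m$ and use the convexity of $F$. Then substitute $y_M=z-(2\omega/c)\bar g$ and multiply by $c/2$. This yields

$$-2\omega\langle\mathbb E\bar g,z-x^\star\rangle+\frac{2\omega^2}c\mathbb E\|\bar g\|^2\le-2\omega\,\mathbb E[F(\tilde z)-F(x^\star)]+\frac{18\,\omega^2G^2}{cM}.$$

Since $c\le r$, the left-hand side dominates the right-hand side of (10). Substituting $c=u/2$ completes the proof. ∎

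Next we show that the epochs end in time. The *load* at a contact of $i$ at time $t$ is

$$\sum_{j\ne i}c_j\,\mathbf 1\{j\text{ has a contact in }(t-\ell_j,t]\}.$$

An eligible contact is *clear* if its load is at most $8$. At a clear contact we have $a\ge2$, so a lease opens unless the client has already had its $N_i$ leases.

**Lemma 12.** *As $H\to\infty$, the probability that every client $i$ has at least $H/(6q_i)$ clear contacts in $[bH,(b+1)H)$ tends to $1$, uniformly over integers $b\ge1$.*

*Proof.* Fix $i$ and let $N=\lceil H/(3q_i)\rceil$. Let $T_1<\dots<T_N$ be the first $N$ eligible contacts of $i$ from time $bH$ on.

We first show that they lie in the block. Let $C$ bound the expected number of contacts of $i$ in an interval of length one. Decomposing according to the last contact before $t$ gives

$$\Pr(i\text{ has no contact in }[t,t+y])\le C\sum_{k\ge0}\Pr(\tau_i>y+k).$$

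The right-hand side does not depend on $t$, and it tends to $0$ as $y\to\infty$ because $q_i<\infty$. The clock restarts at its first contact from time $bH$ on. By (9) and the law of large numbers, eligible contacts then occur at a long-run rate of at least $1/(2q_i)$. Thus $\Pr(T_N<(b+1)H)\to1$, uniformly in $b$.

We now bound the loads. Blackwell's renewal theorem [5] states that the expected number of contacts of $j$ in $(t-\ell,t]$ tends to $\ell/q_j$ as $t\to\infty$. For an arithmetic latency distribution, it requires $\ell$ to be a multiple of the span, which holds for the quantile $\ell_j$. Hence there is a $t_0\ge\max_j\ell_j$ such that, for all $j$ and $t\ge t_0$,

$$\Pr(j\text{ has a contact in }(t-\ell_j,t])\le\rho_j:=2\ell_j/q_j.$$

Assume $H\ge t_0$, condition on the clock of $i$, and fix $j\ne i$. Let $X_l$ indicate that $j$ has a contact in $(T_l-\ell_j,T_l]$.

Take $k$ of the times $T_l$ that are pairwise at least $t_0$ apart. Restarting the clock of $j$ at its first contact in each successive window shows that all $k$ indicators equal $1$ with probability at most $\rho_j^k$. The $T_l$ are at least $\ell_i$ apart, so only $\mathcal O(N^{k-1})$ of the $N^k$ ordered $k$-tuples are not separated in this way. Markov's inequality for the $k$-th moment gives

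$$\Pr\Big(\frac1N\sum_lX_l>2\rho_j\Big)\le2^{-k}+\mathcal O(1/N).$$

The implied constant depends on $k$, but not on $b$ or the times $T_l$. Since $k$ is arbitrary, this probability tends to $0$ uniformly.

Consequently, with probability tending to $1$, the mean load at $T_1,\dots,T_N$ is at most $\sum_j2c_j\rho_j\le4$, by (9). At least half of these contacts are then clear. A union bound over $i$ completes the proof. ∎

**Completion of the epochs.** Lemma 12 implies that every client almost surely has infinitely many clear contacts. Hence all epochs end almost surely.

Call the block $[bH,(b+1)H)$ *good* if the event of Lemma 12 occurs. Fix $H\ge\max_i\ell_i$ so large that each block with $b\ge1$ is good with probability at least $15/16$, and $H/(6q_i)\ge N_i+1$ for all $i$.

An epoch in progress at the start of a good block ends within that block. Indeed, client $i$ has opened all its leases by its $N_i$-th clear contact in the block. By the next clear contact, they have all been merged and answered.

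For large $K$, half of the $\lfloor K/H\rfloor-1$ blocks contained in $[H,K]$ number at least $J$. By Markov's inequality, the cutoff at time $K$ takes effect with probability at most $1/8$.

For exponential latencies, more is true. Whether a block is good depends only on the contacts in that block and the preceding one. Non-adjacent blocks are therefore independent, and Chebyshev's inequality bounds the cutoff probability by $\mathcal O(1/K)$.

**The primal bound.** Sum Lemma 11 over all leases. We use convexity, $N_i\omega_i=\eta$, the bound $\sum_i1/(N_iu_i)\le7\Psi/H$, and the initial bound $V\le10R^2$. This gives

$$\frac1{nJ}\sum_{e,i}\mathbb E[F_i^e(z_i^e)-F_i^e(x^\star)]\le\frac{5R^2}{\eta nJ}+\frac{133\,\eta G^2\Psi}{nMH}=51.6\,\frac{GR}n\sqrt{\frac\Psi{MHJ}}.\tag{11}$$

Because $\sum_i\mu_i^e=0$, the summands satisfy

$$\sum_i\big[F_i^e(z_i^e)-F_i^e(x^\star)\big]=\sum_if_i(z_i^e)+\langle\mu^e,\Delta^e\rangle-nf^\star.\tag{12}$$

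**Passing to a common point.** Choose $s_i\in\partial f_i(\hat x)$ and put $\hat\mu_i=s_i-\frac1n\sum_js_j$. Then $\hat\mu\in\mathcal M$. Average the inequality $f_i(\hat x)\le f_i(z_i^e)+\langle s_i,\hat x-z_i^e\rangle$ over $e$, sum over $i$, and use $\sum_i\Delta_i^e=0$:

$$nf(\hat x)\le\frac1J\sum_e\Big[\sum_if_i(z_i^e)+\langle\hat\mu,\Delta^e\rangle\Big].\tag{13}$$

Nonexpansiveness of $\Pi_{\mathcal M}$ gives

$$\|\mu^{e+1}-\hat\mu\|^2\le\|\mu^e-\hat\mu\|^2-\frac{2B}R\langle\hat\mu-\mu^e,\Delta^e\rangle+\frac{B^2}{R^2}\|\Delta^e\|^2.$$

Telescoping yields, on every sample path,

$$\sum_e\langle\hat\mu-\mu^e,\Delta^e\rangle\le2nBR+\frac B{2R}\sum_e\|\Delta^e\|^2.\tag{14}$$

It remains to bound $\Delta^e$. No parcel is outstanding at the start of an epoch. A merge is a convex combination followed by a shift of norm at most $\|h\|$. Every point $z$ lent during the epoch is therefore within $\sum\|h\|$ of the epoch's initial model, where the sum runs over its $\sum_iN_i$ merges.

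In $L^2$, each $h$ has norm at most $3G\omega_i/\sqrt{r_i}$, and each $\tilde z-z$ has norm at most $3G\alpha_iM$. Hence $\mathbb E\|\Delta^e\|^2=\mathcal O(\eta^2G^2)=\mathcal O(R^2/K)$, with a constant that does not depend on $e$, $K$ or the instance. The right-hand side of (14) thus has expectation $\mathcal O(BR)$.

Combining (11)–(14) and using $HJ/K\to1/3$, the run without cutoff satisfies

$$\mathbb E[f(\hat x)-f^\star]\le\big(51.6\sqrt3+o(1)\big)\varepsilon_K+\mathcal O(BR/K).$$

Since $51.6\sqrt3<89.4$, this is at most $90\varepsilon_K$ for large $K$. By Markov's inequality, the error exceeds $720\varepsilon_K$ with probability at most $1/8$. Adding the cutoff probability proves statement 1.

For exponential latencies, the cutoff adds only $\mathcal O(BR/K)$ to the expected error, because $f(0)-f^\star\le BR$. This proves the upper bound in statement 3. ∎

### C.3 Lower bound

The weights for Lemma 10 come from the dual of (4).

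**Lemma 13.** *There are $t_1,\dots,t_n>0$ such that*

$$\beta\sum_i\frac{\mathbb E(t_i-\tau_i)_+}{q_i}\le1,\qquad\Big(\sum_i\sqrt{t_i}\Big)^2\ge\frac\Psi\beta.$$

*Proof.* For $\kappa>0$, let $u_i(\kappa)$ minimize the strictly convex function $q_i/u+\kappa L_i(u)$ on $(0,1]$. The minimizer is unique and continuous in $\kappa$. Put $P(\kappa)=\sum_iq_i/u_i(\kappa)$.

As $\kappa\to0$, we have $P(\kappa)/\kappa\to\infty$. For every fixed $v\in(0,1]$,

$$\frac{P(\kappa)}\kappa\le\sum_i\Big(\frac{q_i}{\kappa v}+L_i(v)\Big),$$

so $P(\kappa)/\kappa\to0$ as $\kappa\to\infty$. We can therefore choose $\kappa$ with $\beta P(\kappa)=\kappa$.

Write $u_i=u_i(\kappa)$ and set $t_i=q_i^2/(\kappa u_i^2)$. By first-order optimality, $u_i$ maximizes

$$t_iu-q_iL_i(u)=\int_0^u(t_i-Q_i)$$

over $[0,1]$. The maximum of this expression is $\mathbb E(t_i-\tau_i)_+$. Hence

$$0\le\beta\sum_i\frac{\mathbb E(t_i-\tau_i)_+}{q_i}=\frac{\beta P(\kappa)}\kappa-\beta\sum_iL_i(u_i)=1-\beta\sum_iL_i(u_i).$$

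This proves the first inequality. It also shows that $u$ is feasible in (4), so $P(\kappa)\ge\Psi$. Finally, $(\sum_i\sqrt{t_i})^2=P(\kappa)^2/\kappa=P(\kappa)/\beta$. ∎

**General latencies.** Let $\bar m=\min\{M,\lceil2\nu+\ln(4n)\rceil\}$. Then $\bar m\ge\max\{1,\nu\}$. We claim that

$$\mathbb E(Y/\bar m-1)_+\le\frac\beta{4n}.\tag{15}$$

The left-hand side vanishes if $\bar m=M$. Otherwise, let $Y'\sim\mathrm{Bin}(M-1,\pi)$. A Chernoff bound gives

$$\mathbb E(Y-\bar m)_+\le\mathbb E[Y\mathbf 1\{Y>\bar m\}]=\nu\Pr(Y'\ge\bar m)\le\nu e^{(e-1)\nu-\bar m}\le\frac\nu{4n}.$$

Since $\nu/\bar m\le\beta$, this proves (15).

Take $w_i=t_i/(\bar mK)$, with $t_i$ from Lemma 13. By the elementary renewal theorem, $U_i(K)/K\to1/q_i$. The left-hand side of (5) therefore converges to $\sum_i\mathbb E(t_iY/\bar m-\tau_i)_+/q_i$. To bound this limit, note that

$$(t_iY/\bar m-\tau_i)_+\le\mathbf 1\{Y\ge1\}(t_i-\tau_i)_++t_i(Y/\bar m-1)_+.$$

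We have $\Pr(Y\ge1)\le\beta$. Jensen's inequality gives $t_i\le q_i+\mathbb E(t_i-\tau_i)_+$, so $\sum_it_i/q_i\le n+1/\beta$. By Lemma 13 and (15), the limit is at most

$$1+\frac\beta{4n}\Big(n+\frac1\beta\Big)\le\frac32.$$

Thus $w$ is admissible for large $K$. Lemma 10 gives, with probability at least $3/4$,

$$f(\hat x)-f^\star\ge\frac{BR}{32n}\sqrt{\frac\Psi{\beta\bar mK}}=\frac{\varepsilon_K}{32}\sqrt{\frac{\max\{1,\nu\}}{\bar m}}.$$

Since $\bar m/\max\{1,\nu\}\le\chi$, this proves statement 2.

**Exponential latencies.** Let $Z=\sum_iq_i^{2/3}$, and set

$$w_i=\frac{q_i^2}{\nu K\sum_jq_j},\qquad w_i'=\frac{\sqrt\beta\,q_i^{4/3}}{\nu K\sqrt Z}.$$

These vectors satisfy (a) and (b) of Lemma 10, respectively, and they lie in $(0,1/M]^n$ for large $K$. By Proposition 8 with $s=2$ and $C_2=1$,

$$\Big(\sum_i\sqrt{w_i}\Big)^2+\Big(\sum_i\sqrt{w_i'}\Big)^2=\frac{\sum_iq_i+\sqrt\beta\,Z^{3/2}}{\nu K}\ge\frac\Psi{\nu K}.$$

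Apply Lemma 10 to the vector with the larger sum. The resulting error is at least $\varepsilon_K/(32\sqrt2)$, which completes the proof of statement 3. ∎

## D A Fixed Number of Iterations

Consider exactly $K\ge1$ IID events, as in Example 5.

For the upper bounds, the server attaches simulated $\mathrm{Exp}(1)$ gaps to the events and runs LEA with horizon $K/2$. The events run out before that time with probability at most $e^{-K/6}$, and in that case the server returns $0$. This adds at most $BRe^{-K/6}$ to the expected error.

Since $\sum_ip_i\le1$, we have $\sum_{i\in S}q_i\ge|S|^2$, and hence $\Phi_K\ge BR/\sqrt K$. The extra term is therefore $\mathcal O(\Phi_K)$ in Theorem 6. It is $o(\varepsilon_K)$ in Theorem 7.

For the lower bounds, $K$ events occur by time $4K$ with probability at least $3/4$, by Markov's inequality. The lower bounds for horizon $4K$ thus apply to every $K$-iteration algorithm with probability at least $1/2$.

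Changing the horizon by these constant factors changes $\Phi_K$ and $\varepsilon_K$ by a factor of at most $2$. ∎
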